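# Sharp Agnostic Guarantees for Predictive State Inference Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Predictive State Inference Machine (PSIM) learns a filter by regressing future observations on the filter's own states. Its agnostic guarantees concern competitors that are fed those same states. We ask how it compares with a filter that computes its own, and answer this for linear PSIM with infinite data. On any square-integrable process, PSIM's excess error is at most $\tau$ times that of any linear filter, for an explicit and optimal factor $\tau$ determined by that filter's memory. If the memory is unrestricted and some $d$-state filter has excess error $\epsilon$, the worst case for PSIM is of order $\epsilon^{1/(2d)}$, and we find the exact constant. On an explicit moving-average process, every fixed point of training suffers this loss. For filters with real poles, discounted features bring the factor close to one with exponentially fewer states than a window needs.

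## 1 Introduction

Filters learned from data are usually simpler than the systems they track. Likelihood methods handle this mismatch by solving a non-convex problem, and spectral methods can fail badly when the model rank is too low (Kulesza et al., 2014). The PSIM of Sun et al. (2016) was designed for this situation. Its state is a forecast of the next $k$ observations. Its update is trained by regressing that window on the previous state and the newest observation.

The inputs of this regression are produced by the filter being trained, and the agnostic theorems for PSIM inherit that circularity. They say that no hypothesis does much better *when given the learner's states*. A competing filter would compute its own states, and could keep information that the learner has thrown away. We therefore ask:

> If some filter in the hypothesis class is within $\epsilon$ of optimal, how far from optimal can PSIM be?

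We study PSIM with linear regression, on processes that may be nonlinear, non-Gaussian and non-stationary. We take the amount of data to be infinite, so the losses we find come from the training principle itself. The analysis follows what each regression discards. Discarded information is useless for the next $k$ observations, and a good comparator limits how useful it can become later.

We make three contributions: (1) we find the exact competitive ratio of PSIM against a linear filter with given poles; (2) we find the exact worst-case asymptotics against all $d$-state filters, and show that when $d=k$ no choice of fixed point avoids it; (3) we extend the ratio to discounted features, where a number of features logarithmic in the memory gives ratio $1+\eta$ against filters with real poles.

## 2 Related Work

Sun et al. (2016), building on Langford et al. (2009), prove that Forward Training is consistent in the realizable case. Their agnostic bounds, including those inherited from DAgger (Ross et al., 2011), evaluate the comparator on the learner's states.

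Regression on a filter's own outputs is known in system identification as pseudo-linear regression (Ljung and Söderström, 1983). Its robustness to small unmodeled dynamics has been studied under positive-real conditions (Chen and Guo, 1991), and its limit under misspecification is generally suboptimal (Cantor and Findley, 2006). Closest to our work, Regalia and Mboup (1996) bound the error at fixed points of the Steiglitz–McBride iteration by a Hankel singular value. Regalia et al. (1999) prove that undermodeled pseudo-linear regressions have stationary points. Our ratio also resembles the approximation factors of temporal-difference learning (Tsitsiklis and Van Roy, 1997; Amortila et al., 2023), where the features are fixed in advance.

Online methods compete with linear filters by regressing on a fixed basis of the past whose size grows with the horizon (Hazan et al., 2017; Ghai et al., 2020; Qian and Zheng, 2025; Pai and Zheng, 2026). For rational bases, a Blaschke product controls the additive approximation error (Heuberger et al., 2005). The same product appears below in a multiplicative bound. Discounted forecasts have been used as state by Modayil et al. (2014) and Schlegel et al. (2021).

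We know of no earlier bound that compares PSIM with the best filter of its own size. Ours are sharp and need no positive-real condition.

## 3 Preliminaries

The observations $x_t\in\mathbb R^n$ are centered and have finite second moments. The span of random vectors means the closed span of their coordinates in $L^2$. The orthogonal projection $\Pi_{\mathcal V}$ acts coordinatewise. An integral without limits is an average over $|z|=1$.

### 3.1 Linear Filters and Excess Error

Let $\mathcal P_t$ be the span of the observations before time $t$, and let $\nu_t=x_t-\Pi_{\mathcal P_t}x_t$ be the innovation. We use two settings.

* **Finite horizon.** Observations begin at $t=1$, filters start from state zero, and $\|y\|^2=\frac1T\sum_{t=1}^T\mathbb E|y_t|^2$. Variables with $t\le0$ are zero.
* **Stationary.** The process $(x_t)_{t\in\mathbb Z}$ is wide-sense stationary. Filters are time-invariant, stable and in steady state, and $\|y\|^2=\mathbb E|y_0|^2$.

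We assume $\nu\neq0$ and scale the process so that $\|\nu\|=1$. The *excess error* of predictions $\hat x_t\in\mathcal P_t$ is
$$\|x-\hat x\|^2-1=\|x-\hat x-\nu\|^2 .$$
For a Gaussian process, this is the excess over the Bayes filter.

A *comparator* with $d$ states is a filter $s_{t+1}=Gs_t+Kx_t$, with $s_t\in\mathbb R^d$, that predicts $Cs_t$. We write
$$x_t=Cs_t+\nu_t+\beta_t,\qquad \epsilon=\|\beta\|^2,\qquad H(z)=C(I-zG)^{-1}.$$
Thus $\beta_t\in\mathcal P_t$, and $\epsilon$ is the comparator's excess error. Its *poles* are the eigenvalues of $G$. Removing unobservable states changes no prediction, so we take $(C,G)$ observable.

### 3.2 Self-Consistent Predictive States

Let $f_t=(x_t,\dots,x_{t+k-1})$. We call predictive states $\hat m_t$ *self-consistent* if
$$\hat m_t=\Pi_{\mathcal R_t}f_t,\qquad \mathcal R_t=\operatorname{span}(\hat m_{t-1},x_{t-1}). \tag{1}$$
The prediction is $\hat x_t=\Pi_{\mathcal R_t}x_t$, the first block of $\hat m_t$. We write $\mathcal E$ for its excess error.

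Over a finite horizon, (1) is exactly PSIM with Forward Training, linear least squares and infinite data. In the stationary setting, (1) says that retraining a filter on its own states returns that filter. If DAgger converges to a stable filter, its normal equations pass to the limit, so that filter satisfies (1).

## 4 Agnostic Guarantees for PSIM

Proofs are in the appendix.

### 4.1 Error Propagation

Split the regression inputs into a retained part and a discarded part:
$$\mathcal S_t=\operatorname{span}(\hat m_t),\qquad \mathcal D_t=\mathcal R_t\ominus\mathcal S_t .$$
By (1), $\mathcal D_t\perp f_t$ and $\hat x_t=\Pi_{\mathcal S_t}x_t$. Define
$$e_t=x_t-\Pi_{\mathcal S_t}x_t,\qquad \tilde\beta_t=\beta_t-\Pi_{\mathcal S_t}\beta_t,\qquad w_t=\Pi_{\mathcal D_t}s_t .$$
Here $w_t$ is the part of the comparator's state that PSIM discards at time $t$. Errors are carried forward by the contraction
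$$(\mathsf Zy)_t=y_{t-1}-\Pi_{\mathcal R_t}y_{t-1}.$$
It commutes with constant matrices and is nilpotent over a finite horizon.

**Lemma 4.1.** *In either setting:*

1. *$\mathsf Ze=0$ and $e=\nu+\tilde\beta+H(\mathsf Z)w$.*
2. *If $y^{(j)}_t\in\mathcal D_t+\operatorname{span}(\nu_t)$ and $\sum_j\|y^{(j)}\|<\infty$, then*
$$\mathbb E\Big|\sum_{j\ge0}(\mathsf Z^jy^{(j)})_t\Big|^2\le\sum_{j\ge0}\mathbb E|y^{(j)}_{t-j}|^2 .$$
3. *$CG^jw_t=-\Pi_{\mathcal D_t}\beta_{t+j}$ for $0\le j<k$.*

Discarded information therefore costs no more than white process noise in the comparator's dynamics, and $\beta$ limits the size of that noise.

### 4.2 Guarantees for Non-stationary Filters

Let $\tau$ be the smallest constant such that
$$\sum_{j\ge0}|CG^jv|^2\le\tau\sum_{j<k}|CG^jv|^2\qquad\text{for all }v .$$
It is finite when $G$ is stable and $(C,G)$ is $k$-observable. For a single pole $g$, it equals $1/(1-g^{2k})$.

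**Theorem 4.2.** *For every process, every horizon and every comparator with $\tau<\infty$, Forward Training satisfies*
$$\mathcal E\le\tau\,\epsilon .$$

The bound has no additive term and no dependence on $T$. However, $\tau$ diverges as the poles approach the unit circle. The next theorem covers that regime. For $k\ge d$, put
$$\kappa_{d,k}=\binom{2d-2}{d-1}\Big/\binom{k+d-1}{2d-1},\qquad c_{d,k}=\frac{\kappa_{d,k}^{1/(2d)}}{\sin(\pi/(2d))}.$$

**Theorem 4.3.** *Suppose a comparator with $d\le k$ states and poles in the closed unit disc has excess error at most $\epsilon$. Then Forward Training satisfies*
$$\sqrt{\mathcal E}\le\sqrt{\rho-1}+\sqrt{\rho\epsilon}\qquad\text{for some }1\le\rho\le\exp\big(4d\,\epsilon^{1/(2d)}\big).$$
*Moreover, as $\epsilon\to0$,*
$$\mathcal E\le(c_{d,k}+o(1))\,\epsilon^{1/(2d)},$$
*where the $o(1)$ term depends only on $d$, $k$ and $\epsilon$.*

PSIM is thus uniformly robust to mismatch, whatever the conditioning of the system. Section 5 shows that neither the exponent nor the constant can be improved.

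### 4.3 Guarantees for Stationary Filters

For stationary filters we allow more general features. Choose discounts $\lambda_1,\dots,\lambda_k\in(-1,1)$ with $\lambda_1=0$, and define
$$B(z)=\prod_{i=1}^k\frac{z-\lambda_i}{1-\lambda_iz},\qquad \mathcal K=\Big\{\frac{p(z)}{\prod_i(1-\lambda_iz)}:\deg p<k\Big\}.$$
We identify a function with its Taylor coefficients. In (1), let $f_t$ consist of the sums $\sum_ja_jx_{t+j}$, for $a$ in a basis of $\mathcal K$.

Distinct discounts give the features $\sum_j\lambda_i^jx_{t+j}$. Setting all discounts to zero gives the window. The features are needed only during training, and the filter remains causal.

Let $\|\cdot\|_o$ be the operator norm induced by $|v|_o^2=\sum_j|CG^jv|^2$.

**Theorem 4.4.** *If $\|B(G)\|_o<1$, every stationary self-consistent filter satisfies*
$$\mathcal E\le\tau_B\,\epsilon,\qquad \tau_B=\frac1{1-\|B(G)\|_o^2}.$$
*For window features $\tau_B=\tau$, and the bounds of Theorem 4.3 also hold.*

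To reach ratio 2 against a pole at $1-1/M$, a window must have length $\Omega(M)$. Geometrically spaced discounts need exponentially fewer features.

**Corollary 4.5.** *Let $M\ge2$ and $0<\eta\le1$. Use each of the discounts $0$ and $\pm(1-2^{-i})$, for $1\le i\le\lceil\log_2M\rceil$, with multiplicity $4d+\lceil2\ln(2/\eta)\rceil$. Then every stationary self-consistent filter has $\mathcal E\le(1+\eta)\epsilon$ against every $d$-state comparator whose poles are real and of modulus at most $1-1/M$.*

The following counterpart of the result of Regalia et al. (1999) shows that such filters exist.

**Proposition 4.6.** *A scalar process whose spectral density is bounded above and away from zero has a stable self-consistent filter, for every choice of discounts.*

We do not claim that DAgger always converges. Any stable iterate can still be assessed by how much one further regression would change its states.

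**Corollary 4.7.** *With window features, let a stable linear filter have gap $\gamma=\|\hat m-\Pi_{\mathcal R}f\|^2$. Put $L=1+\sum_{j<k-1}\|CG^jK\|$. Then its excess error is at most*
$$\gamma+\big(\sqrt\epsilon+\sqrt{\tau k\epsilon}+L\sqrt{\tau\gamma}\big)^2 .$$

## 5 Worst-Case Linear Dynamical Systems

All processes in this section are scalar, stationary and Gaussian. Conditional expectations are then linear, so the conclusions about Forward Training persist if it may use arbitrary nonlinear regressors.

### 5.1 Sharpness of the Bounds

**Theorem 5.1.** *(a) Fix the discounts and a stable scalar-output pair $(C,G)$ with $1<\tau_B<\infty$. There are processes, gains $K$ and self-consistent filters with $\mathcal E/\epsilon\to\tau_B$.*

*(b) Fix a window $k\ge d$. There are processes, stable $d$-state comparators and self-consistent filters with $\epsilon\to0$ and $\mathcal E=(c_{d,k}+o(1))\epsilon^{1/(2d)}$.*

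*In both cases Forward Training has the same errors in the limit $T\to\infty$.*

### 5.2 A System on Which Every Fixed Point Is Poor

The filters in Theorem 5.1 are identically zero, so one might blame the initialization. The next example rules out that explanation.

Let $U$ be the delay operator and let $\nu_t$ be independent standard Gaussians. For small $\theta>0$, put $g=1-\theta^2$ and
$$x=(1-gU)^kr,\qquad r_t=\nu_t+\theta\sum_{j<k}b_j\nu_{t-k-1-j},\qquad b_j=\frac{(-1)^{k-1-j}\binom{k-1}{j}}{\sqrt{\kappa_{k,k}}}. \tag{2}$$
Note that $\sum_jb_j^2=1$.

**Theorem 5.2.** *For the process (2), the hypothesis class of linear PSIM with window $k$ contains a stable filter with excess error $\epsilon=\theta^2$. Yet Forward Training, and every stationary self-consistent filter, satisfies*
$$\liminf_{t\to\infty}\mathbb E|x_t-\hat x_t|^2-1\ \ge\ (c_{k,k}-o(1))\,\epsilon^{1/(2k)}\qquad(\theta\to0).$$

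With $k=5$, the window used in most experiments of Sun et al., PSIM's excess error is of order $\epsilon^{1/10}$, although its own class contains a filter that achieves $\epsilon$.

## 6 Conclusion

Against a comparator of fixed memory, PSIM loses a constant factor in excess error. Against all $d$-state comparators, its worst case is $(c_{d,k}+o(1))\epsilon^{1/(2d)}$. The constant factor depends on how much of the comparator's transient response the features capture, and for real poles a few discounted features capture almost all of it. Convergence of DAgger under mismatch, and sharp finite-sample versions of these bounds, are not settled here.

## A Proof of Lemma 4.1

Put $\tilde s_t=s_t-\Pi_{\mathcal S_t}s_t$. Since $\mathcal R_t$ contains $x_{t-1}$ and $\mathcal S_{t-1}$, we have $\mathsf Ze=0$ and
$$\tilde s_t=(s_t-\Pi_{\mathcal R_t}s_t)+w_t=G(\mathsf Z\tilde s)_t+w_t . \tag{3}$$
Hence $C\tilde s=H(\mathsf Z)w$. Subtracting from $x_t=Cs_t+\nu_t+\beta_t$ its projection on $\mathcal S_t\subset\mathcal P_t$ proves part 1.

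For part 2, let $Y^{(j)}=\sum_{i\ge0}\mathsf Z^iy^{(i+j)}$, so that $Y^{(j)}=y^{(j)}+\mathsf ZY^{(j+1)}$. We have $Y^{(j+1)}_{t-1}\in\mathcal P_t$. Therefore $(\mathsf ZY^{(j+1)})_t$ lies in $\mathcal P_t\ominus\mathcal R_t$, which is orthogonal to $\mathcal D_t$ and to $\nu_t$. It follows that
$$\mathbb E|Y^{(j)}_t|^2\le\mathbb E|y^{(j)}_t|^2+\mathbb E|Y^{(j+1)}_{t-1}|^2 ,$$
and iterating proves the claim. Parts 1 and 2 use only $\mathcal S_t\subset\mathcal R_t\subset\mathcal P_t$.

For part 3, write
$$x_{t+j}=CG^js_t+\sum_{i<j}CG^{j-1-i}Kx_{t+i}+\nu_{t+j}+\beta_{t+j}. \tag{4}$$
Project on $\mathcal D_t$, which is orthogonal to $f_t$ and to $\nu_{t+j}$. ∎

## B Proof of Theorem 4.2

The space $\mathcal D_t$ is orthogonal to $\mathcal S_t$ and $f_t$, and hence to $\mathcal R_{t+1},\dots,\mathcal R_{t+k}$. Applying $\mathcal S_{i-1}+\operatorname{span}(x_{i-1})=\mathcal S_i\oplus\mathcal D_i$ repeatedly gives the orthogonal decomposition
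$$\mathcal W_t:=\mathcal S_{t-k}+\operatorname{span}(x_{t-k},\dots,x_{t-1})=\mathcal S_t\oplus\mathcal D_t\oplus\dots\oplus\mathcal D_{t-k+1}.$$
Since $x_t$ is orthogonal to the last $k$ summands, $\hat x_t=\Pi_{\mathcal W_t}x_t$.

In particular, $\hat x_t$ is determined by the random variables $x_1,\dots,x_t$. We may therefore redefine $x_t=Cs_t$ for $t>T$ without changing $\mathcal E$ or $\epsilon$. Then $\beta_t=0$ for $t>T$.

Put $\beta_t^\perp=\beta_t-\Pi_{\mathcal W_t}\beta_t$ and $\alpha=\sum_{j<k}\|CG^jw\|^2$. Part 3 of the lemma and the decomposition give
$$\|\beta^\perp\|^2+\alpha\le\epsilon . \tag{5}$$
For $j<k$ we have $(\mathsf Z^jw)_t=w_{t-j}$, so $CG^j(\mathsf Z^jw)_t=-\Pi_{\mathcal D_{t-j}}\beta_t$. Part 1 becomes
$$e-\nu=\beta^\perp+\sum_{j\ge k}\mathsf Z^jCG^jw .$$
By part 2, the sum has squared norm at most $(\tau-1)\alpha$. Cauchy–Schwarz now gives
$$\sqrt{\mathcal E}\le\sqrt{\epsilon-\alpha}+\sqrt{(\tau-1)\alpha}\le\sqrt{\tau\epsilon}. \qquad∎$$

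## C Proof of Theorem 4.3

It suffices to treat $\epsilon>0$. We keep the convention of Appendix B, so that $\alpha\le\epsilon$ by (5).

**Reduction to an integral.** Write $H=N/\chi$, where $\chi(z)=\det(I-zG)$ and $N$ is a matrix polynomial of degree less than $d$.

Since $k\ge d$, the form $\sum_{j<k}(p/\chi)_j^2$ is positive definite on real polynomials of degree less than $d$. Let $p_1,\dots,p_d$ be an orthonormal basis for it, and put $\kappa_\chi(z)=\sum_i|p_i(z)|^2$. This function is positive and jointly continuous in $(\chi,z)$. Applying Cauchy–Schwarz to each coordinate of $N(z)w$ gives $\|N(z)w\|^2\le\epsilon\kappa_\chi(z)$.

By the Fejér–Riesz theorem,
$$|\chi|^2+\epsilon\kappa_\chi=\rho|\Gamma|^2\quad\text{on }|z|=1,$$
for a real polynomial $\Gamma$ with $\Gamma(0)=1$ and no zero in the closed disc. Since $\int\log|\chi|=0$,
$$\log\rho=\int\log\big(1+\epsilon\kappa_\chi/|\chi|^2\big). \tag{6}$$

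Let $\psi=\chi/\Gamma$. Then $\psi(0)=1$ and $|\psi|^2\le\rho$. Because $\mathsf Ze=0$, we have $e=\psi(\mathsf Z)e$, and so
$$e-\nu=\psi(\mathsf Z)\tilde\beta+\big[(\psi-1)(\mathsf Z)\nu+(N/\Gamma)(\mathsf Z)w\big]. \tag{7}$$
Von Neumann's inequality, $\|\psi(\mathsf Z)\|\le\sup_{|z|=1}|\psi|$, bounds the first term by $\sqrt{\rho\epsilon}$. By part 2 of the lemma, Parseval's identity and $\nu_t\perp w_t$, the bracket has squared norm at most
$$\int|\psi|^2-1+\int\epsilon\kappa_\chi/|\Gamma|^2=\rho-1 .$$
It remains to bound (6).

**The worst poles.** For complex $|g_i|\le1$ and $a>0$,
$$\int\log\Big(1+\frac a{\prod_{i\le d}|1-g_iz|^2}\Big)\le I_d(a):=\int\log\Big(1+\frac a{|1-z|^{2d}}\Big). \tag{8}$$
Indeed, convexity of $u\mapsto\log(1+ae^{-u})$ reduces the claim to the case where all $g_i$ equal some $g$. The integral is then $\int\log(|1-gz|^{2d}+a)$. This is radial and subharmonic in $g$, so it is largest at $g=1$.

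We have $\frac1{2\pi}\int_{\mathbb R}\log(1+\omega^{-2d})\,d\omega=1/\sin(\pi/(2d))\le d$, and $|1-e^{i\omega}|\ge2|\omega|/\pi$ on $[-\pi,\pi]$. Rescaling $\omega$ and using dominated convergence gives
$$I_d(a)\le\tfrac{\pi d}2a^{1/(2d)},\qquad I_d(a)\sim\frac{a^{1/(2d)}}{\sin(\pi/(2d))}\quad(a\to0).$$

If $h=p/\chi$, then $p$ is the truncation of $\chi h$ to degree $d-1$, so $|p(z)|\le2^d\sum_{j<d}|h_j|$. Hence $\kappa_\chi\le d4^d$, and
$$\log\rho\le\pi d\,(d\epsilon)^{1/(2d)}\le4d\,\epsilon^{1/(2d)}.$$

**The constant.** For $\chi=(1-z)^d$, the sequences $(p/\chi)_j$ are the polynomials in $j$ of degree less than $d$, and $p(1)$ is their $(d-1)$st difference. At unit norm on $\{0,\dots,k-1\}$, this difference is largest for the discrete Chebyshev polynomial of degree $d-1$.

Normalized to have leading coefficient $\binom{2d-2}{d-1}$, that polynomial has squared norm $k\prod_{i=1}^{d-1}(k^2-i^2)/(2d-1)$ (Szegő, 1939, §2.8). This gives $\kappa_\chi(1)=\kappa_{d,k}$. The case $\chi=(1+z)^d$, $z=-1$ is symmetric.

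By compactness, it suffices to bound (6) along sequences in which $\epsilon\to0$ and the poles converge. There are two cases.

* Suppose $\chi\to(1\mp z)^d$. Outside a small arc around $\pm1$, the integrand is $O(\epsilon)$. Inside it, $\kappa_\chi$ is as close to $\kappa_{d,k}$ as we wish. So (8) gives $\log\rho\le(c_{d,k}+o(1))\epsilon^{1/(2d)}$.
* Otherwise the limit, being real, has no $d$-fold zero on the circle. Finitely many arcs cover the circle, on each of which one factor of $\chi$ is bounded below. Applying (8) to the other $d-1$ factors gives $\log\rho=o(\epsilon^{1/(2d)})$. For $d=1$ the integral is simply $O(\epsilon)$.

Since $\epsilon=o(\epsilon^{1/(2d)})$, the theorem follows. ∎

## D Proof of Theorem 4.4

Let $P_{\mathcal K}$ be the projection of $\ell^2$ onto $\mathcal K=\ell^2\ominus B\ell^2$. The backward shift sends $Hv$ to $HGv$, and multiplication by $B$ is an isometry. Hence
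$$\|Hv-P_{\mathcal K}Hv\|_2=|B(G)v|_o .$$
So $\tau_B$ is the smallest constant with $\|Hv\|_2^2\le\tau_B\|P_{\mathcal K}Hv\|_2^2$ for all $v$. For window features this is $\tau$, and Appendices B and C apply without the boundary step.

For general features, take a stationary sequence $u_t\in\mathcal D_t$. For any jointly stationary $y$, put $[y](z)=\sum_{j\ge0}\mathbb E(u_0y_j)z^j$. Its coefficients are orthogonal to $\mathcal K$ exactly when $[y]$ vanishes at the $\lambda_i$, counted with multiplicity. We write this as $[y]\equiv0$.

By (1), $[x]\equiv0$. Write the learned filter as $\hat m_{t+1}=\hat G\hat m_t+\hat Kx_t$. Since $u_0\perp\hat m_0$,
$$[\hat m]=z(I-z\hat G)^{-1}\hat K[x]\equiv0 .$$
In the same way, the comparator's recursion and $[\nu]=0$ give
$$[\beta]+H(z)\,\mathbb E(u_0s_0)\equiv0 . \tag{9}$$

For $a\in\mathcal K$, put $(a*u)_t=\sum_ja_ju_{t-j}$. By stationarity, $(a*u)_t$ is orthogonal to $\hat m_t$ and $x_t$, and hence to $\mathcal R_{t+1}$. Thus $\mathsf Z$ acts on $a*u$ as a pure delay.

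The shifted sequence $a'=(a_1,a_2,\dots)$ is again in $\mathcal K$, so $a*u=a_0u+\mathsf Z(a'*u)$. The second term is orthogonal to $\mathcal D_t$ at time $t$. Iterating gives
$$a*u=a(\mathsf Z)u,\qquad\langle a*u,b*u'\rangle=\langle a,b\rangle\langle u,u'\rangle .$$

Let $\mathcal V_t$ be the span of all $(a*u)_t$. It is orthogonal to $\mathcal S_t$. Expand $w=\sum_iv_iu^i$ in an orthonormal basis of $\mathcal D$, and put $h_i=Hv_i$. By (9),
$$\Pi_{\mathcal V}\beta=-\sum_i(P_{\mathcal K}h_i)(\mathsf Z)u^i,$$
which has squared norm $\alpha=\sum_i\|P_{\mathcal K}h_i\|_2^2$. Part 1 of the lemma becomes
$$e-\nu=(\beta-\Pi_{\mathcal S\oplus\mathcal V}\beta)+\sum_i(h_i-P_{\mathcal K}h_i)(\mathsf Z)u^i .$$
By part 2, $\sqrt{\mathcal E}\le\sqrt{\epsilon-\alpha}+\sqrt{(\tau_B-1)\alpha}\le\sqrt{\tau_B\epsilon}$. ∎

## E Proofs of Corollaries 4.5 and 4.7

**Corollary 4.5.** Write $B=B_1^\ell$, where $\ell$ is the multiplicity. In the pseudo-hyperbolic distance $|\lambda-\lambda'|/|1-\lambda\lambda'|$, neighboring discounts are at most $1/2$ apart. Every pole is therefore within $2-\sqrt3<1/3$ of a discount. So the eigenvalues $\mu_i$ of $X=B_1(G)$ have modulus at most $1/3$.

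Also $\|G\|_o\le1$, so $\|X\|_o\le1$ by von Neumann's inequality. Newton interpolation of $z^\ell$ at the $\mu_i$, together with Cayley–Hamilton, gives
$$\|X^\ell\|_o\le\sum_{i<d}\binom\ell i3^{i-\ell}(4/3)^i\le4^d(2/3)^\ell .$$
The square of the right side is at most $\eta/2$, so $\tau_B\le1+\eta$. ∎

**Corollary 4.7.** Parts 1 and 2 of the lemma still hold. They give $\|e-\nu\|\le\sqrt\epsilon+\sqrt{\tau\alpha}$, where $\alpha=\sum_{j<k}\|CG^jw\|^2$.

Since $\hat m_t\perp\mathcal D_t$, we have $\|\Pi_{\mathcal D}f\|^2\le\gamma$. Projecting (4) on $\mathcal D_t$ then gives $\sqrt\alpha\le\sqrt{k\epsilon}+L\sqrt\gamma$.

Finally, the filter's prediction differs from $\Pi_{\mathcal S_t}x_t$ by an element of $\mathcal S_t$ of squared norm at most $\gamma$. That element is orthogonal to $e_t$. ∎

## F Proof of Proposition 4.6

We apply the Borsuk–Ulam theorem to Blaschke products, following Fisher and Micchelli (1980). Identify $u\in\ell^2$ with $\sum_ju_jx_{-1-j}\in\mathcal P_0$. Covariance is then given by a bounded, positive, invertible Toeplitz operator $\Sigma$.

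**Finding the subspace.** Let $c$ be a unit vector in $\mathbb R^{k+1}$. By the Carathéodory–Fejér theorem, there is a unique bounded analytic function of least sup norm whose Taylor series begins with $c$. It is a positive multiple of a Blaschke product $V_c$ of degree at most $k$.

Uniqueness implies that $V_c$ is real and that $V_{-c}=-V_c$. The least sup norm is a norm in $c$, so uniqueness and Montel's theorem make each coefficient of $V_c$ continuous. Since $\|V_c\|_2=1$, the map $c\mapsto V_c$ is continuous in $\ell^2$.

Put $\mathcal M_c=\ell^2\ominus V_c\ell^2$, which has dimension at most $k$. Let $P_c$ project onto
$$\ell^2\ominus zV_c\ell^2=\mathcal M_c\oplus\operatorname{span}(V_c)=z\mathcal M_c\oplus\operatorname{span}(1).$$
Multiplication by $V_c$ and its adjoint are strongly continuous in $c$, so $P_c$ is too. Hence
$$u_c=(P_c\Sigma P_c+I-P_c)^{-1}V_c$$
is continuous, odd and nonzero. It lies in the range of $P_c$ and is uncorrelated with $\mathcal M_c$. By Borsuk–Ulam, some $u_c$ is also uncorrelated with all $k$ coordinates of $f_0$.

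Fix this $c$. Let $\mathcal S'_t$ be the time translates of $\mathcal M_c$, and let $\mathcal R'_t=\mathcal S'_{t-1}+\operatorname{span}(x_{t-1})$. We have shown that $\mathcal S'_t\subset\mathcal R'_t$ and
$$\hat m_t:=\Pi_{\mathcal S'_t}f_t=\Pi_{\mathcal R'_t}f_t .$$

**Self-consistency.** Let $y_t$ be the feature with $a=1/\prod_i(1-\lambda_iz)$. Then $y_t,\dots,y_{t+k-1}$ have the same span as $f_t$, and this span contains $x_t$.

In a stationary basis $\xi_t$ of $\mathcal S'_t$, write $\Pi_{\mathcal S'_t}y_t=C'\xi_t$ and $\Pi_{\mathcal S'_t}\xi_{t+1}=A\xi_t$. For $1\le j\le k$ we have $\Pi_{\mathcal S'_t}y_{t+j}=\Pi_{\mathcal S'_t}\Pi_{\mathcal S'_{t+1}}y_{t+j}$. By induction, $\Pi_{\mathcal S'_t}y_{t+j}=C'A^j\xi_t$ for $j\le k$.

By Cayley–Hamilton, all these variables lie in $\operatorname{span}(\hat m_t)$. Since $\mathcal R'_{t+1}=\mathcal S'_t\oplus\operatorname{span}(x_t-\Pi_{\mathcal S'_t}x_t)$, we obtain $\hat m_{t+1}\in\operatorname{span}(\hat m_t,x_t)\subset\mathcal R'_{t+1}$. This is (1).

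**Stability.** Write $\hat m_{t+1}=\hat G\hat m_t+\hat Kx_t$, with $\hat G$ and $\hat K$ mapping into the range of $\operatorname{Cov}(\hat m_t)$. Suppose $v^*\hat G=\lambda v^*$ with $|\lambda|\ge1$. The transfer function $q$ from $x$ to $v^*\hat m$ is analytic on the closed disc and satisfies $(1-\lambda z)q=zv^*\hat K$. Setting $z=1/\lambda$ shows that $v^*\hat K=0$, so $q=0$. Then $v^*\hat m_t=0$, hence $v^*\hat G=0$ and $v=0$. ∎

## G Proof of Theorem 5.1

If $x_{t-1}\perp f_t$, the zero filter is self-consistent and Forward Training returns it. We construct spectral densities $\Phi$ with this property, and normalize errors by the innovation variance $\exp\int\log\Phi$. The comparators are stable, so finite-horizon errors converge to the stationary ones.

**(a)** Choose $h=Hv$ with $\|h\|_2=1$ and $\|P_{\mathcal K}h\|_2^2=1/\tau_B$. Put $h'=h-P_{\mathcal K}h$ and $b=\|h'\|_2^2=1-1/\tau_B$. Let
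$$\Phi=1+2\theta\operatorname{Re}(zh').$$
Then $x_{t-1}\perp f_t$, the variance is 1, and the innovation variance is $1-\theta^2b+O(\theta^3)$. The comparator with $K=\theta bv$ has error $1-\theta^2b^2+O(\theta^3)$. Hence $\mathcal E/\epsilon\to1/(1-b)=\tau_B$.

**(b)** By Appendix C, there is a real $p$ of degree less than $d$ such that $h=p/(1-z)^d$ satisfies $\sum_{j<k}h_j^2=1$ and $p(1)^2=\kappa_{d,k}$.

Let $\chi=(1-(1-\theta^2)z)^d$. Factor $|\chi|^2+\theta^2|p|^2=|\Gamma|^2$, where $\Gamma$ has degree at most $d$, has no zero in the closed disc, and has $\Gamma(0)>0$. By compactness and uniqueness of this factorization, $\Gamma\to(1-z)^d$ as $\theta\to0$.

The function $\sigma=\theta zp/\Gamma$ has modulus less than 1 on the closed disc. Put
$$\Phi_0=\operatorname{Re}\frac{1+\sigma}{1-\sigma}=\frac{|\chi|^2}{|\Gamma-\theta zp|^2}.$$
Its Fourier coefficients are $\varphi_0=1$ and $\varphi_j=\theta h_{j-1}+o(\theta)$ for each fixed $j\ge1$.

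Let $\Phi=\Phi_0(1+q)$, where $q=\sum_{j=1}^kq_j(z^j+z^{-j})$ is chosen so that $\Phi$ has zero covariance at lags $1,\dots,k$. These conditions form a linear system with matrix $I+O(\theta)$. Its solution is $q_j=-\theta h_{j-1}+o(\theta)$.

The comparator with residual transfer function $(\Gamma-\theta zp)/(\Gamma(0)\chi)$ is stable and has at most $d$ states. Its excess error is
$$\epsilon=\exp\Big(-\int\log(1+q)\Big)-1=(1+o(1))\theta^2 .$$
For the zero filter, $\int\Phi=1+O(\theta^2)$, so
$$\log(1+\mathcal E)=\int\log\big(1+\theta^2|p|^2/|\chi|^2\big)+O(\theta^2).$$
Substitute $z=\exp(i\theta^{1/d}\omega)$ and apply Fatou's lemma. The right side is at least $(c_{d,k}-o(1))\theta^{1/d}$. Theorem 4.4 supplies the matching upper bound. ∎

## H Proof of Theorem 5.2

For small $\theta$, the representation (2) is causally invertible, so $\nu$ is the innovation.

Write $\chi=(1-gz)^k=\sum_j\chi_jz^j$. Take $s_t=(r_{t-1},\dots,r_{t-k})$ and $C=(\chi_1,\dots,\chi_k)$. Since $r_t=x_t-Cs_t$, this is a comparator with all poles at $g$ and with $\beta=r-\nu$. Thus $\epsilon=\theta^2$.

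Because $|\chi_k|\to1$, the pair $(C,G)$ is observable uniformly as $\theta\to0$. A change of basis makes $Cs_t$ the first coordinate, so the comparator belongs to PSIM's class.

For Forward Training, we keep $s_t$ stationary and let $\mathcal P_t$ include the infinite past. The identities in Appendix A then hold for $t\ge2$. Below, $o(1)$ refers to $\theta\to0$ and to $L^2$ norms. It is uniform over the filters and over sufficiently large $t$.

**Step 1: the error tends to zero.** Part 3 of the lemma and observability give $w_t=O(\theta)$.

Fix $\eta>0$. By Szegő's theorem, there is a polynomial $Q$ with $Q(0)=1$ and $\int|(1-z)^kQ|^2\le1+\eta$. Repeat (7) with $\psi=\chi Q$, so that $\psi H=QN$ is a polynomial. For large $t$, the terms in $\tilde\beta$ and $w$ are $O(\theta)$. By part 2, the term in $\nu$ has second moment at most $\eta+o(1)$. Since $\eta$ is arbitrary, $e_t-\nu_t=o(1)$.

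**Step 2: identifying what is discarded.** As $\mathcal R_{t+1}=\mathcal S_t\oplus\operatorname{span}(e_t)$, equation (3) reads
$$\tilde s_{t+1}=G(\tilde s_t-\Pi_{e_t}\tilde s_t)+w_{t+1}, \tag{10}$$
and its two terms are orthogonal.

The vector $\tilde s_t$ is bounded in $L^2$ and orthogonal to $\nu_t$. Step 1 therefore gives $\tilde s_{t+1}=G\tilde s_t+o(1)$ and $C\tilde s_t=o(1)$. By observability, $\tilde s_t=o(1)$.

It follows that $\nu_{t-1},\dots,\nu_{t-k}$ are within $o(1)$ of $\mathcal S_t$. Since $\dim\mathcal S_t\le k$, that space is $o(1)$-close to their span. Also $\nu_{t-k-1}$ is within $o(1)$ of $\mathcal S_{t-1}\subset\mathcal R_t$, and $\dim\mathcal R_t\le k+1$. Hence $\mathcal D_t$ is spanned by a unit vector $u_t=\nu_{t-k-1}+o(1)$.

Writing $w_t=v_tu_t$, part 3 of the lemma gives
$$CG^jv_t=-\theta(b_j+o(1)),\qquad0\le j<k. \tag{11}$$

**Step 3: a Riccati lower bound.** Let $P_t=\operatorname{Cov}(\tilde s_t)$, $\zeta=\theta^{3/2}$ and $R=1-\theta^{1/2}$. Recall that $e_t=C\tilde s_t+\tilde\beta_t+\nu_t$ and $\mathbb E\tilde\beta_t^2\le\theta^2$. For every row vector $y$ and scalar $\ell$,
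$$\mathbb E(y\tilde s_t-\ell e_t)^2\ge(1-\zeta)\big[(y-\ell C)P_t(y-\ell C)^\top+R\ell^2\big].$$
Minimizing over $\ell$ and using (10),
$$P_{t+1}\succeq(1-\zeta)\,G\Big(P_t-\frac{P_tC^\top CP_t}{CP_tC^\top+R}\Big)G^\top+v_{t+1}v_{t+1}^\top . \tag{12}$$
The right side is monotone in $P_t$.

**Step 4: rescaling.** Put $\delta=(\kappa_{k,k}\theta^2)^{1/(2k)}$, and use the coordinates $\delta^{-i-1/2}C(G-gI)^is$ for $0\le i<k$. Let $J$ be the upper shift matrix and $\mathbf e_i$ the basis vectors. By (11) and the choice of $b$,
$$G=gI+\delta J,\qquad C=\sqrt\delta\,\mathbf e_0^\top,\qquad v_t=-\sqrt\delta\,(\mathbf e_{k-1}+o(1)).$$
Both $1-g$ and $\zeta$ are $o(\delta)$. On bounded sets of positive semidefinite matrices, the map in (12) is therefore an Euler step of size $\delta$, with error $o(\delta)$, for
$$\dot P=JP+PJ^\top-P\mathbf e_0\mathbf e_0^\top P+\mathbf e_{k-1}\mathbf e_{k-1}^\top .$$

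Let $P(\cdot)$ be the solution started from zero, and fix $S>0$. Start the recursion in (12) from zero at time $t-\lfloor S/\delta\rfloor$. Monotonicity and convergence of the Euler scheme give $P_t\succeq P(S)-o(1)I$.

This differential equation is the filtering Riccati equation of a $k$-fold integrator. Its solution converges to a matrix $P(\infty)$. The eigenvalues of $J-P(\infty)\mathbf e_0\mathbf e_0^\top$ are the left-half-plane roots of $1+(-1)^kz^{2k}$, the Butterworth pattern (Kwakernaak and Sivan, 1972). These roots sum to $-1/\sin(\pi/(2k))$. Taking the trace gives $P(\infty)_{00}=1/\sin(\pi/(2k))$.

Letting $\theta\to0$ and then $S\to\infty$, we obtain
$$\mathbb E(C\tilde s_t)^2\ge(1-o(1))\frac{\delta}{\sin(\pi/(2k))}=(c_{k,k}-o(1))\,\epsilon^{1/(2k)} .$$
Finally, $e_t-\nu_t=C\tilde s_t+\tilde\beta_t$, and $\tilde\beta_t$ has norm at most $\theta=o(\sqrt\delta)$. This proves the theorem. ∎
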